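# Lower Bounds for Aggregate Measurement with Two Collecting Servers

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a trade-off between server communication and server work for private histograms. Each of $C$ clients sends one report to each of two collecting servers, which may use helpers. We assume that a report hides its key either unconditionally, or in the random oracle model with oracle calls domain-separated by report. For $B$ buckets, maximum error $\sigma\ge1$ and $C\gg B\sigma^2$, a collecting server that handles $w$ bits of reports and oracle calls per client must exchange about $\log(B/(w\sigma^2))$ bits per client. In these models, with polylogarithmic error, shuffle-based aggregation has asymptotically optimal communication among protocols with $w\le B^{1-\Omega(1)}$. Conversely, a protocol that exchanges $O(1)$ bits per client must do nearly as much work as those based on distributed point functions.

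## 1 Introduction

Browser vendors and advertisers want to count how often events occur without learning who caused them. In the usual architecture, each client splits its key into two reports and sends them to two non-colluding servers. The servers, possibly with a helper, deliver a noisy histogram to a *Reporting Origin*.

Three designs are prominent, and each is expensive in a different resource. Prio [14] uses reports as long as the histogram. Distributed point functions (DPF) [15, 11, 10] shorten the reports, but the servers expand every report over all the buckets they count. The Bucketization protocol of Anderson et al. [1] has short reports and linear time, but its servers send each other as much data as they collect. Anderson et al. tabulate these costs and name server-to-server communication as the drawback of their approach.

Their table raises the question of whether one protocol can avoid all three costs. We show that it cannot, if the reports are protected unconditionally or by a domain-separated random oracle. The bound allows unlimited interaction, free correlated randomness and noisy outputs.

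### 1.1 Related Work

Later protocols for sparse histograms use secure sorting [3] or public-key operations [8], with server communication at least linear in the number of clients. Whisper [22] reduces the communication spent on validating reports. Heli [21] lightens one server through a setup phase and a new encryption primitive, which lie outside our model.

The closest lower bounds concern more restricted settings. Nontrivial two-party DPFs imply one-way functions [15], and unconditional two-server retrieval with one-bit answers needs queries of linear length [20]. Both results treat one client and servers that do not interact. Chen et al. [13] bound the client upload for frequency estimation through secure summation. Hoover, Persiano and Yeo prove black-box lower bounds for single-server retrieval [16] and for secure computation with preprocessing [17]. We know of no earlier bound that relates the communication of aggregation servers to their work.

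Our proof borrows several ideas. The hybrid over clients comes from direct sums for information complexity [5]. Sawettamalya and Yu [23] decompose conditional variances in this way to prove gap-majority lemmas, which generalize the Gap-Hamming bound [12]; see also [24, 25]. The identity in our Lemma 2 is a vector version of that idea. Those works let both parties read their whole inputs, so they do not bound work. Lemma 5 combines Ball's Markov type inequality [4] with the entropy method for random walks [19, 9]. Lemma 6 starts from the heavy-query learner of [18, 6] and then hides the real client among dummies, in the spirit of [1].

### 1.2 Overview

#### 1.2.1 The trade-off

Let $K$ be the number of bits that one collecting server sends and receives after collection. Let $w$ be the number of bits of reports, oracle queries and oracle answers that it handles per client. Suppose a single report lets one guess a uniform key with probability at most $\kappa/B$. We show that, for $\Lambda=\log\big(B/(\kappa w\sigma^2)\big)\ge1$,

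$$\frac KC\ \ge\ \Big(1-\frac{B\sigma^2}{C}\Big)\Lambda-4\log\Lambda-30 .$$

Suppose $\kappa w\sigma^2=B^{o(1)}$ and $B\sigma^2=o(C)$. The server must then exchange $(1-o(1))\log B$ bits per client, which is the cost of forwarding a plain share of every key.

#### 1.2.2 Assumptions

All parties are honest, and we require no privacy from the messages between servers. We do make three assumptions.

1. Each client sends one report to each of two collecting servers, and nothing to the helpers.
2. Each report on its own hides the key.
3. Hiding is unconditional, or it rests on a separate random oracle for each report. Prefixing hash inputs with a report nonce, as in the VDAF draft [7], gives such oracles.

We do not prove the bound when clients rely on one shared oracle without domain separation. Our constants also make the result asymptotic: it gives nothing for 32-bit keys.

#### 1.2.3 Complexity

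Table 1 compares the three designs with our bounds.

| Protocol | Report length | Work per client | Traffic per client | Our lower bound |
|---|---|---|---|---|
| Prio | $O(B\log C)$ | $O(B\log C)$ | $o(1)$ | unconditionally hiding reports with $O(1)$ traffic have length $\Omega(B)$ |
| DPF | $O(\lambda\ell+\log C)$ | $O(B(\lambda+\log C))$ | $o(1)$ | $O(1)$ traffic needs work $\Omega(B/\sigma^2)$ |
| Bucketization | $\ell$ | $O(\ell)$ | $O(\ell)$ | $w\sigma^2\le B^{1-\Omega(1)}$ needs traffic $\Omega(\ell)$ |

Table 1: Costs in bits for large $C$, without checks against malicious clients. Here $\ell=\log B$, $\lambda$ is the security parameter, and $\kappa=O(1)$. The last column uses the assumptions of Section 1.2.2.

## 2 Preliminaries

This section fixes the model and recalls two facts from information theory.

### 2.1 Notation

Logarithms are in base 2, and all random variables take finitely many values. We write $e_x$ for the unit vector of bucket $x\in[B]$, where $B\ge2$, and $\|\cdot\|$ for the Euclidean norm. The keys $X_1,\dots,X_C$ are independent and uniform in $[B]$. We set $h_j=\sum_{i\le j}e_{X_i}$, so the true histogram is $h=h_C$.

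### 2.2 Protocols and Costs

Let $R$ be all randomness other than the keys, the clients' coins and the clients' oracles. It contains the public parameters, the servers' coins and any correlated randomness dealt in advance. From $X_i$, $R$ and its own coins, client $i$ produces a report $U_i$ for $\mathcal S_1$ and a report $V_i$ for $\mathcal S_2$. The encoding may depend on $i$. Given $R$, the triples $(X_i,U_i,V_i)$ are independent, with laws $\mu_i$.

We call $\mathcal S_2$ *side 2*. We merge $\mathcal S_1$, the helpers and the Reporting Origin into *side 1*. Both sides know $R$. They run a two-party protocol with transcript $\Pi$, and side 1 outputs $\hat h\in\mathbb R^B$.

A report is a *table*, that is, a finite map from addresses to strings. An ordinary report is a table with one entry. The server $\mathcal S_2$ reads its tables by probing addresses. Its probes may depend on everything it has seen, and may alternate freely between clients and messages. The *trace* $\tau_i$ lists its probes to $V_i$ with their answers, in a fixed prefix-free encoding. We use the following parameters.

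- **Traffic $K$:** the transcript has at most $K$ bits.
- **Work $w\ge1$:** the traces have total length at most $Cw$.
- **Errors $\sigma\ge1$ and $\rho$:** we have $\mathbb E\|\hat h-h\|_\infty^2\le\sigma^2$ and $\mathbb E\|\hat h-h\|^2\le\rho C$. One may always take $\rho=B\sigma^2/C$.

The programs enforce the bounds $K$ and $w$ whatever tables they are given. A server must write each address and read each answer, so one that runs in $t$ bit operations has $w=O(1+t/C)$. All other computation is free.

### 2.3 Hiding Reports

Reports are *unconditionally $\kappa$-hiding* if, for every $i$, no function of $(R,U_i)$ and no function of $(R,V_i)$ equals $X_i$ with probability above $\kappa/B$. Perfect secret sharing has $\kappa=1$. If the reports for any two keys are $(\epsilon,\delta)$-indistinguishable, comparison with one fixed key gives $\kappa\le e^\epsilon+\delta B$.

In the *per-report oracle model*, client $i$ has its own random function $H_i$ with finite domain and range. It makes at most $q\ge1$ queries to $H_i$ and sends strings $u_i,v_i$. Every server may query every $H_i$, and together the servers make at most $q$ queries. Thus $\mathcal S_2$ holds the table $(v_i,H_i)$, and its queries count as work. Reports are *$\kappa$-hiding* in this model if the same guessing bound holds for algorithms that receive $(R,u_i)$ or $(R,v_i)$ and make at most

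$$q^*=2B^5C^3q^2$$

queries to $H_i$.

### 2.4 Information Theory

We measure the divergence $\mathsf D(\mu\|\nu)$ in bits and use two standard facts.

**(F1)** If an event has probability $p$ under $\mu$ and at most $p'$ under $\nu$, then $\mathsf D(\mu\|\nu)\ge p\log(1/p')-1$.

**(F2)** For every real function $g$,
$$|\mathbb E_\mu g-\mathbb E_\nu g|\le\sqrt{\mathsf D(\mu\|\nu)}\,\big(\|g\|_{L^2(\mu)}+\|g\|_{L^2(\nu)}\big).$$

The first is data processing. The second follows from Cauchy–Schwarz, since $\mu-\nu=(\sqrt\mu-\sqrt\nu)(\sqrt\mu+\sqrt\nu)$ and $\sum(\sqrt\mu-\sqrt\nu)^2\le\mathsf D(\mu\|\nu)$.

## 3 Building Blocks

### 3.1 Additive Shares from a Transcript

For $0\le j\le C$, define

$$F_j=(R,\Pi,U_{\le j},V_{>j}),\qquad Y_j=\mathbb E[h_j\mid F_j].$$

If the protocol is accurate, then $Y_j-Y_{j-1}$ is close to $e_{X_j}$ for a typical $j$. Apart from data common to both, $Y_j$ depends only on $U_j$, and $Y_{j-1}$ only on $V_j$. Every accurate protocol therefore defines approximate additive shares of the one-hot vector. If the traffic is low, neither share predicts the key well. Appendix A.1 makes these statements precise.

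#### 3.1.1 Example

Consider Prio, ignoring modular reduction. Here $U_j-V_j=e_{X_j}$, and $\mathcal S_2$ sends $\Pi=\sum_iV_i$. Then $Y_j=\sum_{i\le j}U_i+\sum_{i>j}V_i-\Pi$. The difference $Y_j-Y_{j-1}$ is $U_j-V_j$, so we recover the original shares.

### 3.2 The Cost of Additive Shares

The partial histogram $h_{j-1}$ is an unbiased estimate of the share $Y_{j-1}$, with error $O(\sigma)$. Given the common data, it can depend on $V_j$ only through the probes to $V_j$. It thus carries at most $w$ bits about $V_j$, on average over $j$.

To show that it must carry many bits, we repeatedly resample one report given the other. Suppose each step leaves at least $d$ plausible keys. Then a step moves the share in a direction that later steps rarely touch, and the move stays visible for about $d$ steps. The final estimate reveals about $1/\sigma^2$ bits on each of these steps, so $w$ is at least about $d/\sigma^2$. Appendix A.2 gives the formal argument.

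### 3.3 Dummy Executions for Random Oracles

An oracle can be read as a long table, but that table does not hide the key from an unbounded reader. We therefore plant in each server's copy the oracle answers of many dummy executions of the client, all consistent with that server's report. An unbounded reader cannot tell which execution is real. The honest servers almost never touch a planted entry, so the protocol runs as before. The details are in Appendix A.4.

## 4 A Lower Bound for Histograms

Suppose the reports are $\kappa$-hiding, either unconditionally or in the per-report oracle model. Let $\Lambda=\log\big(B/(\kappa w\sigma^2)\big)$. If $\Lambda\ge1$, then

$$\frac KC\ \ge\ (1-\rho)\Lambda-4\log\Lambda-30. \tag{1}$$

For short reports the dependence on $\sigma$ disappears. If the reports are unconditionally $\kappa$-hiding and each $V_i$ is a string of $s\ge1$ bits, then (1) also holds with $\Lambda=\log(B/(\kappa s))$. These statements are Theorems 1 and 2, in Appendices A.3 and A.4.

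When $C\ge2B\sigma^2$ we may take $\rho=1/2$. Then (1) gives $\Lambda=O(1+K/C)$, that is,

$$w\ \ge\ \frac{B}{\kappa\,\sigma^2\,2^{O(1+K/C)}}. \tag{2}$$

By symmetry, both bounds apply to each collecting server. They also cover more collecting servers, provided these split into two coalitions and the reports are hiding against each coalition.

## 5 Existing Proposals

We now apply the bounds to the three designs, with $\kappa=O(1)$.

### 5.1 Prio

Suppose the reports hide keys unconditionally and the traffic is $O(C)$. If $\rho\le1/2$, the short-report form of (1) gives $s=\Omega(B)$. This accuracy requirement is weak, since ignoring all reports already achieves $\rho=1$. Prio's report length is therefore optimal up to the length of a counter.

### 5.2 Distributed Point Functions

For traffic $O(C)$ and $C\ge2B\sigma^2$, inequality (2) gives total work $\Omega(CB/\sigma^2)$. With polylogarithmic error, expanding every DPF key over the whole domain is thus optimal up to polylogarithmic factors and the security parameter. In the per-report oracle model, no batching of the expansions can do substantially better.

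The bound extends to sparse histograms. Suppose that:

- the domain has at least $C$ keys;
- the error is at most $\sigma$ on every dataset;
- reports are $(O(1),1/C)$-indistinguishable against $2C^8q^2$ queries.

Restrict the clients to $B=\lfloor C/(2\sigma^2)\rfloor$ keys. Inequality (2) gives

$$Cw\ \ge\ \frac{C^2}{\sigma^4\,2^{O(1+K/C)}},$$

and this is trivial if $B<2$. Hence error $C^{o(1)}$ and traffic $o(C\log C)$ force work $C^{2-o(1)}$.

For comparison, the heavy-hitters protocol of [10] with threshold $t$ makes $O(\ell C^2/t)$ generator calls. With honest clients, its traffic is $O(\ell(C/t)\log C)$. For polylogarithmic $\ell$ and $t=\ell\log C$, its nearly quadratic time is unavoidable at that traffic in our model.

### 5.3 Bucketization

The protocol of [1] has $w=O(\ell)$. Its traffic is $O(\ell(C+B\bar M))$, where $\bar M=O(\epsilon^{-1}\log(1/\delta))$ is the number of dummies per bucket. This is $O(C\ell)$ when $C\ge B\bar M$.

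By (1), every protocol with $C\ge2B\sigma^2$ and $w\sigma^2\le B^{1-\Omega(1)}$ has traffic $\Omega(C\ell)$. In this range, longer reports, more helpers and more rounds can improve the traffic of Bucketization by at most a constant factor.

## 6 Tightness

### 6.1 The Shape of the Bound

The leading constant in (1) cannot be raised under our hypotheses. The server $\mathcal S_2$ could simply forward an $\ell$-bit share of each key.

The logarithmic shape is correct even for protocols in which every server's view is differentially private. Clients can share a hash of the key that is additive over blocks of $m$ clients, and the servers can run Bucketization on the block sums. Reports then have $s=O(m\log(2B/m))$ bits, and the traffic per client is $O(\log(2B/m))$. This matches (1) up to a constant factor once $B/m$ is large. The construction, given in Appendix A.5, needs $C$ exponential in $s$.

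### 6.2 The Assumptions

With three collecting servers and one corruption, the bound fails. Following Blinder [2], write a key as a pair $(y,z)\in[\sqrt B]^2$ and share $e_y$ and $e_z$ with degree-one polynomials. Each server sums the outer products of its shares. The servers then rerandomize and open these degree-two shares of $h$. Here $w=O(\sqrt B\log C)$ and $K=O(B\log C)$.

The bound also fails for arbitrary computational hiding, assuming threshold fully homomorphic encryption. One server can evaluate a sorting-based histogram circuit of quasilinear size, and the other only helps to decrypt $B$ counts.

## 7 Conclusions

With two collecting servers, and reports protected unconditionally or by per-report random oracles, an accurate histogram requires either nearly linear work in $B$ for every client or substantial traffic for every client. Prio, DPF aggregation and Bucketization each lie close to this boundary.

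Two questions remain open. One is to remove domain separation from the oracle model. The other is to remove the factor $\sigma^2$ from the work bound, as we did for short reports.

## A Appendix

### A.1 Reduction to One Client

In this subsection the reports are unconditionally $\kappa$-hiding. We use $F_j$ and $Y_j$ from Section 3.1, and we set $G_j=(R,\Pi,U_{<j},V_{>j})$. Thus $F_j=(G_j,U_j)$ and $F_{j-1}=(G_j,V_j)$.

**Lemma 1.**

*(a) Given $F_j$, the pairs $(X_{\le j},V_{\le j})$ and $(X_{>j},U_{>j})$ are independent.*

*(b) Given $G_j$ and $\tau_j$, the variables $X_{<j}$ and $V_j$ are independent.*

*Proof.* Fix $R$ and a transcript $\pi$. The indicator of $\Pi=\pi$ is a product $\alpha(u)\beta(v)$, where each factor says that one side follows $\pi$. The conditional law in (a) is therefore proportional to

$$\Big[\beta(v_{\le j},V_{>j})\prod_{i\le j}\mu_i(x_i,U_i,v_i)\Big]\Big[\alpha(U_{\le j},u_{>j})\prod_{i>j}\mu_i(x_i,u_i,V_i)\Big],$$

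which has product form.

For (b), also fix a trace $t$. Run $\mathcal S_2$ with incoming messages taken from $\pi$, and answer its probes to table $j$ from $t$. Let $\beta_t(v_{<j},v_{>j})$ indicate that it follows $\pi$ and makes exactly the probes to table $j$ listed in $t$. The indicator of $(\Pi,\tau_j)=(\pi,t)$ is then

$$\alpha(u)\,\beta_t(v_{<j},v_{>j})\,\mathbf 1[v_j\text{ agrees with }t].$$

Given $G_j$, the factor $\beta_t$ and the $\mu_i$ with $i<j$ involve only $(x_{<j},v_{<j})$. All other factors involve only $(x_{\ge j},u_{\ge j},v_j)$. ∎

**Lemma 2.** *We have*

$$\sum_{j=1}^C\mathbb E\|e_{X_j}-(Y_j-Y_{j-1})\|^2\le\rho C,$$

*and $\mathbb E\|h_j-Y_j\|_\infty^2\le4\sigma^2$ for every $j$.*

*Proof.* Write

$$h_j-Y_j=(h_{j-1}-Y_{j-1})+(e_{X_j}-Y_j+Y_{j-1}).$$

The second term is a function of $(F_{j-1},X_j,U_j)$. By Lemma 1(a), the first term has mean zero given these variables. The two terms are therefore orthogonal. Summing over $j$ shows that the left side of the first claim equals $\mathbb E\|h-Y_C\|^2$. Since $\hat h$ is a function of $F_C$, this is at most $\mathbb E\|h-\hat h\|^2$.

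For the second claim, write $h-\hat h=h_j+\xi$. The vector $\xi$ is a function of $(F_j,X_{>j},U_{>j})$, so it is independent of $h_j$ given $F_j$. Draw a fresh copy $h_j'$ from the law of $h_j$ given $F_j$. Both $h_j+\xi$ and $h'_j+\xi$ have the law of $h-\hat h$. The triangle inequality gives $\mathbb E\|h_j-h_j'\|_\infty^2\le4\sigma^2$. Now average over $h'_j$ and apply Jensen's inequality. ∎

Let $J$ be uniform in $[C]$ and independent of everything else. Define

$$G=(J,G_J),\qquad P=(G,U_J),\qquad Q=(G,V_J),$$
$$X=X_J,\qquad Z=h_{J-1},\qquad \varphi=Y_J,\qquad \psi=Y_{J-1}.$$

Then $\varphi$ is a function of $P$, and $\psi=\mathbb E[Z\mid Q]$.

**Lemma 3.** $I(Q;Z\mid G)\le w$.

*Proof.* By Lemma 1(b),

$$I(V_j;h_{j-1}\mid G_j)\le I(V_j;\tau_j\mid G_j)\le H(\tau_j)\le\mathbb E|\tau_j|.$$

Average over $j$. ∎

For an integer $d\ge1$, let $\mathcal L(P)$ be the set of keys $x$ with $\Pr[X=x\mid P]>1/d$. Define $\mathcal L(Q)$ in the same way. Let $\Omega$ be the event that $X$ lies in neither set.

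**Lemma 4.** $(1-\Pr[\Omega])\log\dfrac B{\kappa d}\le\dfrac KC+2$.

*Proof.* We may assume $\kappa d<B$. Put $I_1=I(X;P\mid J,R,U_J)$ and $I_2=I(X;Q\mid J,R,V_J)$. Clients are independent given $R$, so

$$I(X_j;\Pi,U_{<j},V_{>j}\mid R,U_j)\le I(X_j,V_j;\Pi\mid R,U,X_{>j},V_{>j}),$$

where $U=(U_1,\dots,U_C)$. By the chain rule, the right sides sum to at most $H(\Pi\mid R,U)$. This is at most the expected number of bits sent by side 2. The symmetric argument conditions on $(V,X_{<j},U_{<j})$ and bounds $CI_2$ by the expected number of bits sent by side 1. Hence $I_1+I_2\le K/C$.

Draw $X'$ from the law of $X$ given $(J,R,U_J)$, using fresh coins. The divergence of $(X,P)$ from $(X',P)$ is $I_1$. Since $|\mathcal L(P)|\le d$, hiding gives

$$\Pr[X'\in\mathcal L(P)]\le d\cdot\mathbb E\max_x\Pr[X=x\mid J,R,U_J]\le\kappa d/B.$$

By (F1), $\Pr[X\in\mathcal L(P)]\log(B/(\kappa d))\le I_1+1$. The same holds for $Q$ and $I_2$. Add the two inequalities. ∎

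### A.2 The Cost of Additive Shares

The next lemma concerns arbitrary random variables.

**Lemma 5.** *Let $G$ be a function of $P$ and also a function of $Q$. Let $f$ be a function of $(X,P,Q)$ with values in $\{0,e_1,\dots,e_B\}$. Let $\varphi\in\mathbb R^B$ be a function of $P$, let $Z\in\mathbb R^B$, and let $\psi=\mathbb E[Z\mid Q]$. Suppose that $w,\sigma\ge1$, that $d\ge w\sigma^2$ is an integer, and that:*

1. *$\mathbb E[f_x\mid P]\le1/d$ and $\mathbb E[f_x\mid Q]\le1/d$ for every $x$;*
2. *$\mathbb E\|\varphi-\psi\|^2\le4$;*
3. *$\mathbb E\|Z-\psi\|_\infty^2\le4\sigma^2$ and $I(Q;Z\mid G)\le w$.*

*Then $|\mathbb E\langle f,\varphi-\psi\rangle|\le23\,(w\sigma^2/d)^{1/4}$.*

*Proof.* Suppose a random vector $\xi$ is independent of $f$ given $P$, or given $Q$. The first hypothesis yields

$$\mathbb E\langle f,\xi\rangle^2=\sum_x\mathbb E[f_x\xi_x^2]\le\frac1d\,\mathbb E\|\xi\|^2. \tag{3}$$

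Set $T=\lceil\sigma\sqrt{wd}\,\rceil$. Then $T\le d$ and $T\le2\sigma\sqrt{wd}$.

**The walk.** Let $Q_0=Q$. To obtain $Q_{k+1}$, draw a value of $P$ from its law given $Q=Q_k$, and then draw a value of $Q$ given that value. Draw $Z_k$ from the law of $Z$ given $Q=Q_k$. All draws use fresh coins. The chain is stationary and preserves $G$.

Its transition operator is $\mathsf W=\mathsf A^*\mathsf A$, where $\mathsf Ag=\mathbb E[g(Q)\mid P]$. The spectrum of $\mathsf W$ lies in $[0,1]$, and on this interval $1-x^k\le k(1-x)$. With inner products in $L^2(Q)$, we get

$$\begin{aligned}\mathbb E\|\psi(Q_k)-\psi(Q_0)\|^2&=2\langle\psi,(\mathsf I-\mathsf W^k)\psi\rangle\le2k\langle\psi,(\mathsf I-\mathsf W)\psi\rangle\\&=2k\,\mathbb E\|\psi-\mathbb E[\psi\mid P]\|^2\le8k.\end{aligned} \tag{4}$$

The last step uses the second hypothesis, as $\mathbb E[\psi\mid P]$ is the function of $P$ closest to $\psi$.

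**A step with little information.** Let $a_k=I(Q_0;Z_k\mid G)$, so $a_0\le w$. Draw a fresh $Q'_0$ from the law of $Q$ given $P$. The pair $(Q'_0,Q_0)$ is one step of the chain. Hence $(G,Q_0',Z_k)$ has the law of $(G,Q_0,Z_{k+1})$, and data processing gives $a_{k+1}\le I(P;Z_k\mid G)$.

The variable $Z_k$ depends on $(X,P,Q)$ only through $Q$. By the chain rule,

$$I(X,Q;Z_k\mid P)=a_k-I(P;Z_k\mid G)\le a_k-a_{k+1}.$$

So we can fix $k$ with $0\le k<T$ for which the left side is at most $w/T$.

Run an independent walk from $Q'_0$ to obtain $Q_k'$ and $Z_k'$. Given $P$, the variable $Z'_k$ has the law of $Z_k$ and is independent of $(X,Q)$. The divergence of $(X,P,Q,Z_k)$ from $(X,P,Q,Z_k')$ is therefore at most $w/T$.

**A test for that step.** Let $c=\mathbb E\langle f,\varphi-\psi\rangle$. We compare $g=\langle f,Z_k-\varphi\rangle$ with $g'=\langle f,Z'_k-\varphi\rangle$. First,

$$g=\langle f,Z_k-\psi(Q_k)\rangle+\langle f,\psi(Q_k)-\psi(Q_0)\rangle-\langle f,\varphi-\psi\rangle.$$

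The first term has mean zero and $L^2$ norm at most $2\sigma$. The second has $L^2$ norm at most $3\sqrt{T/d}$, by (4) and by (3) applied given $Q$. The third has $L^2$ norm at most 2. Thus

$$|\mathbb Eg+c|\le3\sqrt{T/d},\qquad\|g\|_{L^2}\le7\sigma.$$

Next,

$$g'=\langle f,Z_k'-\psi(Q_k')\rangle+\langle f,\psi(Q'_k)-\varphi\rangle.$$

Again the first term has mean zero and $L^2$ norm at most $2\sigma$. The vector $\psi(Q'_k)-\varphi$ has $L^2$ norm at most $\sqrt{8k}+2\le4\sqrt T$. Applying (3) given $P$, we get

$$|\mathbb Eg'|\le4\sqrt{T/d},\qquad\|g'\|_{L^2}\le6\sigma.$$

By (F2), $|\mathbb Eg-\mathbb Eg'|\le13\sigma\sqrt{w/T}$. Combining the three bounds on the means,

$$|c|\le7\sqrt{T/d}+13\sigma\sqrt{w/T}\le(7\sqrt2+13)(w\sigma^2/d)^{1/4}.$$

Since $7\sqrt2+13<23$, the lemma follows. ∎

### A.3 Unconditionally Hiding Reports

**Theorem 1.** *Suppose the reports are unconditionally $\kappa$-hiding and $\Lambda=\log(B/(\kappa w\sigma^2))\ge1$. Then*

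$$K/C\ge(1-\rho)\Lambda-4\log\Lambda-26.$$

*If each $V_i$ is a string of $s\ge1$ bits, the same statement holds with $s$ in place of $w\sigma^2$.*

*Proof.* We may assume $\rho\le1$ and $\Lambda-4\log\Lambda-23>0$, since otherwise the right side is negative. Set

$$d=\lceil46^4\Lambda^4w\sigma^2\rceil\le2^{23}\Lambda^4w\sigma^2.$$

Take the variables of Appendix A.1, and let $f=e_X\mathbf 1_\Omega$ and $p=\Pr[\Omega]$.

We check the hypotheses of Lemma 5. If $x\in\mathcal L(P)$, then $f_x=0$. Otherwise $\mathbb E[f_x\mid P]\le\Pr[X=x\mid P]\le1/d$. The same holds for $Q$, which gives the first hypothesis. Lemma 2 gives $\mathbb E\|e_X-(\varphi-\psi)\|^2\le\rho$, so $\mathbb E\|\varphi-\psi\|^2\le(1+\sqrt\rho)^2\le4$. The third hypothesis follows from Lemmas 2 and 3.

Lemma 5 now gives $\mathbb E\langle f,\varphi-\psi\rangle\le1/(2\Lambda)$. By Cauchy–Schwarz,

$$p=\mathbb E\langle f,e_X\rangle\le\frac1{2\Lambda}+\sqrt{p\rho}\le\frac1{2\Lambda}+\frac{p+\rho}2,$$

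so $p\le\rho+1/\Lambda$. Lemma 4 then yields

$$K/C+2\ge(1-p)(\Lambda-4\log\Lambda-23)\ge(1-\rho)\Lambda-4\log\Lambda-24.$$

For $s$-bit reports, apply Lemma 5 with $Z$ replaced by $\psi$ itself. Then $Z-\psi=0$ and $I(Q;Z\mid G)\le H(V_J\mid G)\le s$. The same argument therefore works with $\sigma=1$ and $w=s$. ∎

### A.4 Reports Protected by Random Oracles

**Lemma 6.** *Consider a protocol with $\kappa$-hiding reports in the per-report oracle model. There is a protocol with unconditionally $3\kappa$-hiding reports, the same $K$ and $w$, and errors $\sqrt2\,\sigma$ and $\rho+1/B^2$.*

*Proof.* Clip the output to $[0,C]^B$, which does not increase the errors. We first build side 1's table for one client, whose index we omit. Let $A$ be the client's list of oracle queries and answers. Let $\omega$ consist of its key, its coins and $A$.

**Learning likely queries.** Start from $\Gamma_0=(R,u)$. Given $\Gamma_t$, choose an unqueried point that is most likely to be a query in $A$. Call this conditional probability $\theta_t$, and set $\theta_t=0$ if no point remains. Query the point and append it, with its answer, to form $\Gamma_{t+1}$.

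The sum $\sum_{t<q^*}\mathbb E\theta_t$ is the expected number of chosen points that occur in $A$, so it is at most $q$. Fix $t<q^*$ with $\mathbb E\theta_t\le q/q^*$, and write $\Gamma=\Gamma_t$ and $\theta=\theta_t$. The learner makes fewer than $q^*$ queries, so hiding gives

$$\mathbb E\max_x\Pr[X=x\mid\Gamma]\le\kappa/B.$$

**Planting dummies.** Let $N=B^2$. Choose $b^*$ uniformly in $[N]$ and set $\omega_{b^*}=\omega$. Draw the other $\omega_b$ independently from the law of $\omega$ given $\Gamma$. Let $A_b$ be the query–answer pairs of $\omega_b$ at points not queried in $\Gamma$. Obtain $H'$ by overwriting $H$ with $A_b$ for each $b\ne b^*$, in order. The new report is the table $U=(u,H')$.

**Hiding.** Given $\Gamma$, the $\omega_b$ are independent and identically distributed, and they are independent of $b^*$. Two of the lists $A_b$ share a query point with probability at most $N^2q\,\mathbb E\theta\le1/B$.

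Suppose that no two do, and condition on $\Gamma$, $b^*$ and all the $\omega_b$. Then $H$ is uniform among the functions that agree with $\Gamma$ and $A_{b^*}$. So $H'$ is uniform among the functions that agree with $\Gamma$ and every $A_b$. This law does not depend on $b^*$.

Consequently $b^*$ is uniform even to an observer who knows $\Gamma$, $H'$ and all the $\omega_b$. That observer guesses $X$ with probability at most the largest empirical frequency among the $N$ keys. Given $\Gamma$, the empirical distribution is within expected Euclidean distance $N^{-1/2}=1/B$ of the law of $X$. The overall guessing probability is thus at most $(\kappa+2)/B\le3\kappa/B$.

We build $V=(v,H'')$ in the same way from $(R,v)$, using fresh coins. Both tables use only this client's data, so clients remain independent given $R$.

**Accuracy.** Run the original servers, with each side answering oracle queries from its own tables. The bounds $K$ and $w$ still hold. This run agrees with the real run unless the real run queries a point of a dummy list.

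Given $\Gamma$, the dummies are independent of the real run, and each dummy list contains a given point with probability at most $\theta$. There are $2C$ tables, fewer than $N$ dummies per table, and at most $q$ real queries. The two runs therefore differ with probability at most

$$2CNq\cdot\frac q{q^*}=\frac1{B^3C^2}.$$

When they differ, each bucket has error at most $C$. So $\mathbb E\|\hat h-h\|_\infty^2$ grows by at most $1/B^3$, and $\mathbb E\|\hat h-h\|^2$ grows by at most $1/B^2$. ∎

**Theorem 2.** *Suppose the reports are $\kappa$-hiding in the per-report oracle model and $\Lambda=\log(B/(\kappa w\sigma^2))\ge1$. Then inequality (1) holds.*

*Proof.* The claim is trivial if $\Lambda<4$ or $\rho>1$. Otherwise, apply Theorem 1 to the protocol of Lemma 6, whose parameter is $\Lambda-\log6\ge1$. Replacing $\Lambda$ by this value loses at most 3. Replacing $\rho$ by $\rho+1/B^2$ loses at most $\Lambda/B^2\le1$. ∎

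### A.5 A Matching Protocol for Many Clients

We use the following properties of Bucketization [1] with semi-honest servers. It takes $n$ shared elements of a group of order $M$. It reveals their histogram plus dummy counts $n_1$ and $n_2$, chosen by $\mathcal S_1$ and $\mathcal S_2$. Either set of dummies makes a unit change in one count $(\epsilon,\delta)$-differentially private. When permutations and masks come from pairwise shared randomness, its traffic is $O((n+M\bar M)\log M)$.

**Theorem 3.** *Fix $B$, $1\le m\le B$, $0<\epsilon\le1$ and $\delta>0$, and let $C\to\infty$ through multiples of $m$. There is a protocol with two collecting servers, one helper and pairwise shared randomness, such that:*

- *reports are perfectly hiding and have $s=O(m\log(2B/m))$ bits;*
- *the error is $\sigma=O(\log(2B)/\epsilon)$;*
- *the total traffic is $O(C\log(2B/m))+o(C)$;*
- *each semi-honest server's view is $(O(\epsilon),O(\delta))$-differentially private under replacement of one key.*

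*Proof.* The number $N$ of multisets of $m$ keys satisfies $m<N\le(2eB/m)^m$. Take a prime $M\in(N^2,2N^2]$. For uniform $a_1,\dots,a_B\in\mathbb Z_M$, two distinct multisets have the same sum with probability $1/M$. We can therefore fix a choice for which all $N$ sums differ. Let $\mathsf{dec}(z)\in\mathbb Z^B$ be the histogram of the multiset with sum $z$, or zero if there is none.

A client with key $x$ sends additive shares of $a_x$. The servers add their shares in blocks of $m$ clients and run Bucketization on the $C/m$ sums. Let $n_0$ be the histogram of these sums, so that $h=\sum_zn_0(z)\,\mathsf{dec}(z)$. The server $\mathcal S_1$ learns $n_0+n_2$.

Each $\mathcal S_b$, for $b\in\{1,2\}$, draws a vector $\xi_b$ of discrete Laplace noise with scale $1/\epsilon$. The server $\mathcal S_2$ sends $\sum_zn_2(z)\,\mathsf{dec}(z)+\xi_2$. From this, $\mathcal S_1$ computes $h-\xi_2$ and outputs $h-\xi_2+\xi_1$, which has the stated error. We truncate all noise at a level independent of $C$, at a cost of $O(\delta)$ in privacy. The traffic is then $O(sC/m)+O(\log C)$, where the second constant depends on the fixed parameters.

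Replacing one key changes each of $n_0$ and $h$ by at most one, in at most two coordinates. The view of $\mathcal S_1$ can be simulated from $n_0+n_2$ and $h-\xi_2$. The view of $\mathcal S_2$ can be simulated from $n_0+n_1$ and $h+\xi_1$, and the helper's view from either pair. Composition completes the proof. ∎
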